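# Multigrid Optimization Solves the $p$-Laplacian to Discretization Accuracy in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear multigrid method is presented that solves the piecewise linear finite element discretization of the $p$-Laplacian to discretization accuracy in $O(N)$ operations. The result holds for every $1<p<\infty$, every dimension $d\ge 2$ and every load. It requires no regularity or nondegeneracy of the solution, and the method solves no linear systems. From any initial guess, each iteration reduces the energy error by a mesh-independent factor, until a prescribed fraction of the discretization error bound is reached. The method is a variant of SESOP-MG whose coarse functionals are shifted by a polynomially decaying envelope of the current gradient. We also prove that the standard nonlinear V-cycle lacks this property for every $p\ne2$: it can need $h^{-2|p-2|/p}$ iterations, up to a constant, even for a smooth load.

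**Key words.** multigrid, $p$-Laplacian, SESOP, optimal complexity, degenerate convex problems

**AMS subject classifications.** 65N55, 65N30, 65K10, 35J92, 90C25

## 1. Introduction

A multigrid (MG) method aims to solve a discretized partial differential equation with $N$ unknowns, to the accuracy of the discretization, in $O(N)$ operations [6]. For convex minimization, the theory is well developed when the energy is strongly convex and has a Lipschitz gradient in a Hilbert norm [7, 15]. The $p$-Laplacian with $p\neq2$ is the basic example outside this class. Its curvature is of order $|\nabla u|^{p-2}$, so it vanishes or blows up on a set that depends on the unknown solution.

Hong, Yavneh and Zibulevsky [16] combined MG optimization with sequential subspace optimization (SESOP). Their method, SESOP-MG, was the fastest in their experiments on the $p$-Laplacian with $p=1.3$ and $p=1.6$. Their analysis treats a two-grid iteration with fixed stepsizes for quadratic problems. This leaves the question of whether a method of this type has optimal complexity on the degenerate problem itself.

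We show that it does, after a change of the coarse functionals and of the cycle. The size of the current gradient is replaced by an envelope that decays no faster than a power $-\beta$ of the distance. If $\beta>d/p$, the error caused by this replacement is controlled by the current error and the discretization error. If $\beta<d/|p-2|$, the functionals on different levels are close enough for a cycle of linear cost. The two conditions are compatible exactly when $1<p<\infty$.

The rest of this section describes the problem and earlier work. Section 2 presents the algorithm. Section 3 contains the main results, Theorems 3.7 and 3.8, and the lower bound for the V-cycle. Section 4 concludes, and the longer proofs are in the appendices.

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $\operatorname{avg}_A$ for the mean over a set $A$. We set
$$p'=\frac p{p-1},\qquad \sigma=\min(p,2),\qquad q=\frac{\sigma}{\sigma-1}.$$
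Positive constants $c$ and $C$ depend only on $p$, the domain, the constants of the mesh family, and the numbers $\Lambda$ and $\beta$ below. The relation $A\simeq B$ means $cA\le B\le CA$.

### 1.1. The $p$-Laplacian

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain, and let $f\in W^{-1,p'}(\Omega)$. The problem is to find
$$u=\operatorname*{argmin}_{v\in W_0^{1,p}(\Omega)}F(v),\qquad F(v)=\int_\Omega W(\nabla v)-f(v).\tag{1.1}$$
We assume that $W\in C^1(\mathbb R^d)$ and that, for some $\xi\ge0$ and $\Lambda\ge1$ and all $P$ and $Q\ne0$,
$$\Lambda^{-1}\le\frac{W(P+Q)-W(P)-W'(P)\cdot Q}{(\xi+|P|+|Q|)^{p-2}|Q|^2}\le\Lambda .\tag{1.2}$$
This holds for $W(P)=(\xi^2+|P|^2)^{p/2}/p$, with $\Lambda$ depending only on $p$. The case $\xi=0$ is the $p$-Laplacian, and none of our constants depends on $\xi$.

Let $V(P)=(\xi+|P|)^{(p-2)/2}P$, which is a bijection of $\mathbb R^d$. It is standard [4, 10, 12] that
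$$|V(P+Q)-V(P)|^2\simeq(\xi+|P|+|Q|)^{p-2}|Q|^2,\tag{1.3}$$
and hence
$$F(v)-F(w)-F'(w)(v-w)\simeq\|V(\nabla v)-V(\nabla w)\|^2.\tag{1.4}$$

Let $\mathcal T_0,\mathcal T_1,\dots$ be nested, conforming, uniformly shape-regular simplicial meshes of $\Omega$. All elements of $\mathcal T_j$ have diameter comparable to $h_j=2^{-j}$. Denote by $S_j\subset W^{1,p}_0(\Omega)$ the space of continuous piecewise linear functions on $\mathcal T_j$, and by $u_j$ the minimizer of $F$ on $S_j$. For $T\in\mathcal T_j$, the patch $\mathcal N(T)$ is the union of the elements of $\mathcal T_j$ that touch $T$. For $j<0$ we put $\mathcal T_j=\{\Omega\}$, $\mathcal N(\Omega)=\Omega$ and $S_j=\{0\}$. The finest level is $L$, with $h=h_L$ and $N=\#\mathcal T_L\simeq2^{Ld}$.

We measure the discretization accuracy by
$$\omega(t)=\inf_{g\in H^1(\Omega)^d}\big(\|V(\nabla u)-g\|+t\|\nabla g\|\big).\tag{1.5}$$
For every load, $\omega(t)\to0$ as $t\to0$, and $\omega(2t)\le2\omega(t)$. The a priori estimate of Ebmeyer and Liu [14] and Diening and Růžička [13] can be written as
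$$F(u_j)-F(u)\le C\,\omega(h_j)^2,\qquad j\ge-1.\tag{1.6}$$
Its proof is recalled in Appendix C. Under the usual assumption $V(\nabla u)\in H^1$, the right-hand side is $O(h_j^2)$. The estimate is sharp up to data oscillation; see Remark 3.9.

In operation counts, the load vector on $S_L$ is given. Arithmetic operations, comparisons, real powers and evaluations of $W$ and $W'$ have unit cost.

### 1.2. Multigrid optimization and SESOP

Nash's MG/OPT [22], derived from the full approximation scheme [6], minimizes a coarse functional with a linear term that matches the fine-grid gradient. SESOP [21] minimizes the objective over the span of a few directions. In [16] these are the coarse-grid correction, a preconditioned gradient and earlier steps.

For the $p$-Laplacian, Bermejo and Infante [5] and Huang, Li and Liu [17] observed good performance of MG and of preconditioned descent. Tai and Xu [26] proved global convergence of multilevel subspace correction at a sublinear rate; see also Park [23]. Such rates require a power of $1/h$ iterations to reach the discretization error. Lee and Park [18] proved asymptotic linear convergence of additive Schwarz methods. Their rate involves a weighted Poincaré constant that depends on the computed gradient.

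The relaxed Kačanov iterations of [11, 3] solve a weighted linear problem at each step, and their guaranteed rates deteriorate as the relaxation is removed. The Newton method of [9] is proved to converge globally on a fixed mesh. Loisel obtained a bound of $O(\sqrt N\log N)$ Newton steps with a barrier method [19]. He later obtained linear complexity up to logarithmic factors under additional regularity hypotheses [20]. For $p$-norm flows on graphs, algorithms with running time $N^{1+o(1)}$ and high accuracy are known [8]. We know of no earlier $O(N)$ bound for (1.1) that covers all exponents and loads.

Several of our tools are borrowed:

- Shifted energies and their change-of-shift inequality come from [10, 12], and we use the variant in [11].
- Minimizing a model of the Bregman distance to within a constant factor is the iterative refinement principle of [1].
- Repeating the coarse correction once every several levels is the device of algebraic multilevel iteration [2, 27].
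- The envelope is a mesh version of Peetre's maximal function [24].

## 2. SESOP-MG with envelope shifts

### 2.1. The functionals on each level

For $a,t\ge0$, define
$$\varphi_a(t)=\int_0^t\max(a,y)^{p-2}\,y\,dy\simeq(a+t)^{p-2}t^2 .\tag{2.1}$$
This convex function is quadratic below the *shift* $a$ and has $p$-growth above it. By (1.2), the nonlinear part of $F(w+z)-F(w)$ is comparable to $\int\varphi_a(|\nabla z|)$, where
$$a=\xi+|\nabla w|.$$
This shift can change by an arbitrary factor between neighboring elements, so we replace it by a more regular one. Fix $\beta$ with
$$\frac dp<\beta\qquad\text{and}\qquad\beta\,|p-2|<d.\tag{2.2}$$
For example, $\beta=d/\max(1,p-1)$ is admissible for every $1<p<\infty$.

Let $w\in S_L$. Denote by $M_ja$ the function whose value on $T\in\mathcal T_j$ is the maximum of $a$ over $\mathcal N(T)$. The *envelope shifts* are
$$a_{-1}=\max_\Omega a,\qquad a_j=\max\big(M_ja,\;2^{-\beta}a_{j-1}\big),\quad j=0,\dots,L.\tag{2.3}$$
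Each $a_j$ is constant on the elements of $\mathcal T_j$. One pass from fine to coarse computes all $M_ja$, and one pass back computes all $a_j$. The total cost is $O(N)$.

The functional on level $j$ is
$$\Psi_j(z)=\int_\Omega\varphi_{a_j}(|\nabla z|).\tag{2.4}$$
It is defined on all of $W_0^{1,p}(\Omega)$. On $S_j$, its value and gradient cost $O(2^{jd})$ operations. For relaxation we use its diagonal counterpart,
$$\Phi_j(z)=h_j^d\sum_x\varphi_{a_j(x)}\big(|z(x)|/h_j\big),\qquad z\in S_j.\tag{2.5}$$
Here $x$ runs over the interior vertices of $\mathcal T_j$, and $a_j(x)$ is the largest value of $a_j$ on the elements containing $x$.

Let $\phi_x$ be the nodal basis function at $x$. For a linear functional $r$, the maximizer of $r-\Phi_j$ on $S_j$ is explicit:
$$z(x)=h_j\max\big(a_j(x)^{p-1},|y_x|\big)^{p'-2}y_x,\qquad y_x=h_j^{1-d}\,r(\phi_x),\tag{2.6}$$
with $z(x)=0$ if $y_x=0$. We call it the *Jacobi direction* for $r$ on level $j$.

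### 2.2. The algorithm

The levels are grouped into stages of $s$ levels each. Put
$$R=2^{\beta s},\qquad\kappa=R^{|p-2|},\qquad\lambda=\begin{cases}\sqrt\kappa,&p\ge2,\\1,&p<2.\end{cases}\tag{2.7}$$
The number $\kappa$ bounds the mismatch between the functionals within a stage, and $\lambda$ is a residual weight. The integer $s$, the cycle index $\nu$ and the stepsizes $\tau$ and $\alpha$ are fixed in Section 3. They do not depend on $L$, $f$, $\xi$ or the iterate.

**Algorithm 1: $\mathrm{Cycle}(j,r)$.**

*Input:* a level $j\ge0$ and a linear functional $r$ on $S_j$.

*Output:* an approximate maximizer $v\in S_j$ of $r-\Psi_j$.

Set $v=0$ and repeat the following steps $\nu$ times.

1. Form the weighted residual $\bar r=\lambda\,(r-\Psi_j'(v))$.
2. For $\max(0,j-s+1)\le i\le j$, let $z_i$ be the Jacobi direction for $\bar r$ on level $i$.
3. If $j\ge s$, let $z_{j-s}=\mathrm{Cycle}(j-s,\ \bar r|_{S_{j-s}})$.
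4. Among $v$ and the points $v+\tau\lambda\kappa^{-1}z_i$, for all directions from steps 2 and 3, select the one with the largest value of $r-\Psi_j$ as the new $v$.

**Algorithm 2: one iteration for (1.1) on level $L$.**

*Input:* $w\in S_L$. *Output:* $w^+\in S_L$.

1. Compute the shifts (2.3) from $a=\xi+|\nabla w|$.
2. Let $z=\mathrm{Cycle}(L,-F'(w))$.
3. Let $w^+$ be whichever of $w$ and $w+\alpha z$ has the smaller energy.

**Remark 2.1.** Since $\Psi_{j-s}'(0)=0$, the coarse problem in Algorithm 1 matches the fine gradient up to the weight $\lambda$, as in MG/OPT. The main differences from [16] are the shifts and the repeated visits to the coarse levels. We also use finite elements, whereas [16] uses finite differences.

**Remark 2.2.** The proofs use only the improvement of the objective in each step. The last step of either algorithm may therefore return any point that is at least as good. In particular, it may perform SESOP minimization over the computed directions and any number of earlier steps. The cost remains linear if this search uses a bounded number of evaluations and directions.

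## 3. Convergence factor analysis

We use the following properties of $\varphi_a$. From the identity
$$\varphi_a(\tau t)=\tau^2\int_0^t\max(a,\tau y)^{p-2}y\,dy\tag{3.1}$$
we obtain
$$\varphi_a(\tau t)\le\tau^\sigma\varphi_a(t)\quad(0\le\tau\le1),\qquad\varphi_a(t+t')\le C\big(\varphi_a(t)+\varphi_a(t')\big).\tag{3.2}$$
The change-of-shift inequality is
$$\varphi_b(t)\le C\big(\varphi_a(t)+\varphi_a(|a-b|)\big),\qquad\varphi_a(|a-b|)\simeq\big(a^{p/2}-b^{p/2}\big)^2.\tag{3.3}$$
Indeed, with $m=\max(t,|a-b|)$ we have $a+m\simeq b+m$, so $\varphi_b(t)\le\varphi_b(m)\le C\varphi_a(m)$. Both sides of the second relation are comparable to $\max(a,b)^{p-2}|a-b|^2$.

Finally, $P\mapsto\varphi_a(|P|)$ satisfies (1.2) with $\xi=a$ and a constant depending only on $p$. This follows from Taylor's formula. The Hessian is comparable to $(a+|P|)^{p-2}I$ where it exists, and for $p>1$,
$$\int_0^1(1-y)(a+|P+yQ|)^{p-2}\,dy\simeq(a+|P|+|Q|)^{p-2};$$
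see [10, 12]. Consequently,
$$\Psi_j(v+z)-\Psi_j(v)-\Psi_j'(v)z\le C\int_\Omega\varphi_{a_j+|\nabla v|}(|\nabla z|).\tag{3.4}$$

### 3.1. The envelope

The first lemma shows that the envelope shifts are regular for every iterate.

**Lemma 3.1.** *For $0\le j\le L$, we have $a_j\le a_{j-1}\le2^\beta a_j$ pointwise. If $T,T'\in\mathcal T_j$ touch, then $a_j|_{T'}\le C\,a_j|_T$.*

*Proof.* See Appendix A. $\square$

The ratio $a_L/a$ can be unbounded. By (3.3), however, it suffices to control $a_L^{p/2}-a^{p/2}$ in $L^2$. This is where $\beta>d/p$ is used.

**Lemma 3.2.** *For every $w\in S_L$,*
$$\big\|a_L^{p/2}-a^{p/2}\big\|\le C\big(\|V(\nabla w)-V(\nabla u)\|+\omega(h)\big).$$

*Proof.* See Appendix B. $\square$

### 3.2. Transfers between levels

Let $\Pi_j:W_0^{1,p}(\Omega)\to S_j$ be the Scott–Zhang projection [25], and let $\Pi_{-1}=0$. These operators appear only in the analysis.

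**Lemma 3.3.** *For $0\le i\le L$, $z\in S_i$ and $e\in W_0^{1,p}(\Omega)$,*
$$\Psi_i(z)\le C\Phi_i(z),\qquad\Psi_i(\Pi_ie)+\Phi_i\big((\Pi_i-\Pi_{i-1})e\big)\le C\Psi_i(e).$$

*Proof.* See Appendix C. $\square$

The next lemma compares two levels of a stage. The weight $\lambda$ is chosen so that only one power of $\kappa$ is lost, for $p<2$ as well as for $p>2$.

**Lemma 3.4.** *Let $0\le a\le b\le Ra$ and $t,y\ge0$. With $C$ independent of $s$,*
$$\varphi_b(t/\lambda)\le\varphi_a(t),\qquad\varphi_{a+y}(\lambda t/\kappa)\le\frac C\kappa\big(\varphi_b(t)+\varphi_a(y)\big).$$

*Proof.* Let $p\ge2$. Then $\varphi_a\le\varphi_b\le\kappa\varphi_a$ and $1/\lambda=\lambda/\kappa=\kappa^{-1/2}$. The first inequality follows from (3.2). For the second, (3.2) and (3.3) give
$$\varphi_{a+y}(\kappa^{-1/2}t)\le\kappa^{-1}\varphi_{a+y}(t)\le C\kappa^{-1}\big(\varphi_a(t)+\varphi_a(y)\big),$$
and $\varphi_a(t)\le\varphi_b(t)$.

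Let $p<2$. Now $\varphi_a$ decreases with $a$, which gives the first inequality and also $\varphi_{a+y}\le\varphi_a$. Since $\kappa=R^{2-p}\le R$, we have $\max(a,x/\kappa)\ge\max(b,x)/R$ for all $x\ge0$. By (3.1),
$$\varphi_a(t/\kappa)\le\kappa^{-2}R^{2-p}\varphi_b(t)=\kappa^{-1}\varphi_b(t).\qquad\square$$

### 3.3. The cycle

Let $r$ be a linear functional and $\Theta$ a nonnegative function on the same space. We call $z$ a *half-maximizer* of $r-\Theta$ if
$$r(z)-\Theta(z)\ge\tfrac12\sup\,(r-\Theta).$$
The following lemma is used for both algorithms.

**Lemma 3.5.** *For each $C_0\ge1$ there is $c_0\in(0,1]$, depending only on $C_0$ and $p$, with the following property. Suppose that $\Theta(tv)\le t^\sigma\Theta(v)$ for all $v$ and $0\le t\le1$. Let $X>0$ and $0<\delta\le1$, and suppose that some $e$ satisfies*
$$r(e)\ge\delta X,\qquad\Theta(e)\le C_0X.$$
*If $z$ is a half-maximizer of $r-\Theta$ and $t=c_0\delta^{q(q-1)}$, then*
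$$t\,r(z)-C_0t^\sigma\big(\Theta(z)+X\big)\ge c_0^2\,\delta^{q^2}X.$$

*Proof.* Note that $(\sigma-1)(q-1)=1$. Put
$$t_1=\Big(\frac{\delta}{2C_0}\Big)^{q-1},\qquad \mu=\frac{t_1\delta}8=\frac{\delta^q}{8(2C_0)^{q-1}}\le1.$$
Then $r(t_1e)-\Theta(t_1e)\ge t_1\delta X/2=4\mu X$, so $r(z)-\Theta(z)\ge2\mu X$.

Choose $c_0$ so that both $c_0$ and $C_0c_0^{\sigma-1}$ are at most $\mu/\delta^q$, a number that does not depend on $\delta$. Then $C_0t^{\sigma-1}\le\mu\le1$. The left-hand side of the claim is therefore at least
$$t\big(r(z)-\Theta(z)-\mu X\big)\ge t\mu X\ge c_0^2\delta^{q^2}X.\qquad\square$$

**Theorem 3.6.** *The parameters $s$, $\nu$ and $\tau$ can be fixed so that, for all $w\in S_L$, $0\le j\le L$ and $r$, the call $\mathrm{Cycle}(j,r)$ returns a half-maximizer of $r-\Psi_j$ on $S_j$ in at most $C2^{jd}$ operations.*

*Proof.* We first let $s\ge1$ be arbitrary. Until $s$ is chosen at the end, no constant $C$ depends on it. We argue by induction on $j$. For $j<s$ there is no recursive call.

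Let $\Gamma$ be the maximum of $r-\Psi_j$ on $S_j$, attained at $v_*$. The objective starts at zero and never decreases, so we may assume $\Gamma>0$. Every $v$ with $r(v)\ge\Psi_j(v)$ satisfies
$$\Gamma\ge r(v/2)-\Psi_j(v/2)\ge\big(\tfrac12-2^{-\sigma}\big)\Psi_j(v).$$
Thus $\Psi_j\le C\Gamma$ at $v_*$ and at all iterates.

*One level carries a share of the residual.* Suppose that the current iterate $v$ has $r(v)-\Psi_j(v)<\Gamma/2$, and set $e=(v_*-v)/\lambda$. Convexity gives $\bar r(e)\ge\Gamma/2$.

For each level $i$ used in steps 2 and 3, Lemma 3.1 gives $a_j\le a_i\le Ra_j$. By Lemma 3.4 and (3.2),
$$\Psi_i(e)\le\Psi_j(v_*-v)\le C\Gamma.$$
On the levels of step 2, put $e_i=(\Pi_i-\Pi_{i-1})e$ and $\Theta_i=\Phi_i$. If $j\ge s$, also put $e_{j-s}=\Pi_{j-s}e$ and $\Theta_{j-s}=\Psi_{j-s}$. There are at most $s+1$ pieces, and they sum to $e$. By Lemma 3.3, some $i$ satisfies
$$\bar r(e_i)\ge\delta\Gamma,\qquad\Theta_i(e_i)\le C\Gamma,\qquad\text{where }\delta=\frac1{2s+2}.\tag{3.5}$$
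The direction $z_i$ is a half-maximizer of $\bar r-\Theta_i$ on $S_i$, by (2.6) or by the induction hypothesis.

*The step along this direction.* Let $0<\tau\le1$. By (3.4), the step $\tau\lambda\kappa^{-1}z_i$ increases $r-\Psi_j$ by at least
$$\frac\tau\kappa\,\bar r(z_i)-C\int_\Omega\varphi_{a_j+|\nabla v|}\Big(\frac{\tau\lambda}\kappa|\nabla z_i|\Big).$$
By (3.2) and Lemma 3.4, the integral is at most $C\tau^\sigma\kappa^{-1}(\Psi_i(z_i)+\Psi_j(v))$. Also $\Psi_i(z_i)\le C\Theta_i(z_i)$ and $\Psi_j(v)\le C\Gamma$. The increase is therefore at least
$$\frac1\kappa\Big[\tau\,\bar r(z_i)-C\tau^\sigma\big(\Theta_i(z_i)+\Gamma\big)\Big].\tag{3.6}$$

Let $C_0\ge1$ bound the constants in (3.5) and (3.6), and take $c_0$ from Lemma 3.5. Choose
$$\tau=c_0\delta^{q(q-1)},\qquad\nu=\big\lceil c_0^{-2}\delta^{-q^2}\kappa\big\rceil.$$
By Lemma 3.5, each repetition gains at least $\Gamma/\nu$ as long as the objective is below $\Gamma/2$. Hence the output is a half-maximizer.

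*The cost.* We have
$$\nu\le C(s+1)^{q^2}\,2^{s\beta|p-2|}.$$
Since $\beta|p-2|<d$, we can fix $s$ so large that $\nu\le2^{sd}/2$. Apart from the recursive call, a repetition then costs $O(2^{jd})$ operations. The work $\mathcal W_j$ satisfies
$$\mathcal W_j\le C2^{jd}+\tfrac12\,2^{sd}\,\mathcal W_{j-s},$$
with $\mathcal W_j=0$ for $j<0$. It follows that $\mathcal W_j\le2C\,2^{jd}$. $\square$

### 3.4. Convergence and complexity for the $p$-Laplacian

**Theorem 3.7.** *Let $1<p<\infty$, $d\ge2$ and $0<\theta\le1$. The stepsize $\alpha$ can be fixed so that, for all $L\ge0$, $\xi\ge0$, $f\in W^{-1,p'}(\Omega)$ and $w\in S_L$, Algorithm 2 takes at most $CN$ operations and*
$$F(w^+)-F(u_L)\le\max\Big\{\rho\,\big(F(w)-F(u_L)\big),\ \theta\,\omega(h)^2\Big\},\qquad\rho=1-c\,\theta^{q^2}.$$

*Proof.* The operation count follows from Theorem 3.6. Put
$$E=F(w)-F(u_L),\qquad X=E+\omega(h)^2,\qquad\delta=\theta/2.$$
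The energy never increases, so we may assume $E>\theta\omega(h)^2$. Then $E\ge\delta X$.

By (1.4) and (1.6),
$$\|V(\nabla w)-V(\nabla u)\|^2\simeq F(w)-F(u)\le CX.$$
Lemma 3.2 now gives $\|a_L^{p/2}-a^{p/2}\|^2\le CX$. Applying (3.3) in both directions, we obtain for every $v\in S_L$
$$\Psi_L(v)\le C\Big(\int_\Omega\varphi_a(|\nabla v|)+X\Big),\qquad\int_\Omega\varphi_a(|\nabla v|)\le C\big(\Psi_L(v)+X\big).\tag{3.7}$$

Let $r=-F'(w)$ and $e=u_L-w$. Convexity gives $r(e)\ge E\ge\delta X$. By (1.3) and (1.4),
$$\int_\Omega\varphi_a(|\nabla e|)\simeq\|V(\nabla u_L)-V(\nabla w)\|^2\simeq E.$$
Hence $\Psi_L(e)\le CX$ by (3.7).

The direction $z$ is a half-maximizer of $r-\Psi_L$ by Theorem 3.6. For $0<\alpha\le1$, we deduce from (1.2), (3.2) and (3.7) that
$$F(w)-F(w+\alpha z)\ge\alpha\,r(z)-C\alpha^\sigma\big(\Psi_L(z)+X\big).$$
Apply Lemma 3.5 with $\Theta=\Psi_L$, and let $\alpha$ be the stepsize it provides. The energy decreases by at least $c\,\delta^{q^2}X$. Since $X\ge E$, the theorem follows. $\square$

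The *full multigrid* (FMG) version starts from $w_{-1}=0$. For $j=0,\dots,L$, it applies $k$ iterations of Algorithm 2 on level $j$ to $w_{j-1}$, and calls the result $w_j$.

**Theorem 3.8.** *Let $1<p<\infty$, $d\ge2$ and $0<\theta\le1$. There is $k\le C\theta^{-q^2}\log(2/\theta)$, independent of $L$, $\xi$ and $f$, such that FMG takes at most $CkN$ operations and returns $w_L$ with*
$$F(w_L)-F(u_L)\le\theta\,\omega(h)^2,\qquad\|V(\nabla w_L)-V(\nabla u)\|\le C\,\omega(h).$$
*In particular, if $V(\nabla u)\in H^1(\Omega)^d$, the error $O(h)$ is attained in $O(N)$ operations.*

*Proof.* We show by induction that $F(w_j)-F(u_j)\le\theta\omega(h_j)^2$. This is trivial for $j=-1$. If it holds for $j-1$, then (1.6) and $\omega(2t)\le2\omega(t)$ give
$$F(w_{j-1})-F(u_j)\le F(w_{j-1})-F(u)\le(1+C)\,\omega(h_{j-1})^2\le C_1\omega(h_j)^2,$$
where $C_1=4(1+C)$. Let $k$ be the least integer with $C_1\rho^k\le\theta$. Theorem 3.7 completes the induction.

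The second estimate follows from (1.4) and (1.6). The total work is at most $Ck\sum_{j\le L}2^{jd}\le CkN$. $\square$

The algorithm does not need to know $\omega$ or the regularity of $u$.

**Remark 3.9.** The quantity $\omega(h)^2$ is equivalent to the true discretization error, up to data oscillation. Let $W(P)=|P|^p/p$ and $f\in L^{p'}(\Omega)$, and put
$$\mathrm{osc}^2=\sum_{T\in\mathcal T_L}\min_{m\in\mathbb R}\int_T\big(|\nabla u_L|^{p-1}+h|f-m|\big)^{p'-2}h^2|f-m|^2.$$
The a posteriori lower bound of Diening and Kreuzer [12] states that the jumps of $V(\nabla u_L)$ across interior faces satisfy
$$h^d\sum_{\text{faces}}\big|[V(\nabla u_L)]\big|^2\le C\big(F(u_L)-F(u)+\mathrm{osc}^2\big).$$
Let $g$ be the continuous piecewise linear function obtained by averaging $V(\nabla u_L)$ at the vertices. Both $\|V(\nabla u_L)-g\|^2$ and $h^2\|\nabla g\|^2$ are bounded by a constant times the left-hand side. Inserting $g$ in (1.5) gives
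$$\omega(h)^2\le C\big(F(u_L)-F(u)+\mathrm{osc}^2\big).$$
For piecewise constant loads, FMG therefore reaches any fixed fraction of the true discretization error in $O(N)$ operations.

**Remark 3.10.** The term $\theta\omega(h)^2$ in Theorem 3.7 can be dropped when $a_*=\xi+|\nabla u_L|$ is comparable to its own envelope. Suppose that the finest envelope shift of $a_*$ is at most $Ka_*$, with $K\ge1$. Put $\tilde a=\max(a,a_L/K)$, so that $\varphi_{\tilde a}$ and $\varphi_{a_L}$ agree up to a factor depending on $K$. With the monotone subadditive operator $\mathcal M$ of Appendix B and $b=|a^{p/2}-a_*^{p/2}|$, we have
$$0\le\tilde a^{p/2}-a^{p/2}\le b+\mathcal Mb.$$
By (B.1) with $g=0$ and by (B.2), the squared norm of the right-hand side is at most $CE$. Thus (3.7) holds with $X=E$, and the proof applies with $\delta=1$. The iteration then converges linearly to $u_L$ from every initial guess, with a stepsize and a factor that depend also on $K$.

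### 3.5. Comparison with the V-cycle

We now show that Theorem 3.7 fails for the standard nonlinear V-cycle, that is, for successive subspace correction with the multilevel nodal basis [26].

A *sweep* on level $i\ge1$ runs once through the nodal basis functions $\phi$ of $S_i$ and replaces $w$ by the minimizer of $F$ on $w+\mathbb R\phi$. A sweep on level $0$ minimizes $F$ on $w+S_0$. A V-cycle consists of a fixed number of sweeps on each level, in any order.

**Proposition 3.11.** *Let $W(P)=|P|^p/p$ with $1<p<\infty$ and $p\ne2$. There is a load $f\in C_c^\infty(\Omega)$, with $\omega(t)\le Ct$, that has the following property. For every $K\ge1$ and all sufficiently small $h$, there is $w^0\in S_L$ with $F(w^0)-F(u_L)\le CKh^2$ from which at least*
$$c\,(Kh^2)^{-|p-2|/p}$$
*V-cycles are needed to reach $F(w)-F(u_L)\le Kh^2$. Here $c$ also depends on the number of sweeps per level.*

*Proof.* See Appendix D. $\square$

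By Theorem 3.7, Algorithm 2 completes the same task in a bounded number of iterations. Each of them makes of the order of $\nu^{L/s}=h^{-(\log_2\nu)/s}$ visits to the coarsest level. For large $s$ and $\beta$ close to $d/p$, the exponent $(\log_2\nu)/s$ is arbitrarily close to $d|p-2|/p$. In two dimensions this is the exponent in Proposition 3.11. The cycle thus makes about as many coarse visits as the lower bound requires of the V-cycle, with only a bounded number of visits to the finest grid.

## 4. Conclusion

MG optimization with envelope shifts solves the $p$-Laplacian to discretization accuracy in linear time, for all $1<p<\infty$, all dimensions $d\ge2$ and all loads. The convergence is global, and the guarantee is preserved when fixed steps are replaced by SESOP minimization. The standard V-cycle has no such guarantee for any $p\ne2$.

For general loads, we do not prove a uniform linear rate below a fixed fraction of $\omega(h)^2$. The meshes must be quasi-uniform, and neither the upper nor the lower bound applies to the unmodified algorithm of [16]. The parameters supplied by the proof are conservative and deteriorate as $p\to1$ or $p\to\infty$. We have not tested the method numerically.

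## Appendix A. Proof of Lemma 3.1

The patch of an element lies in the patch of its parent. Hence $M_ja\le M_{j-1}a\le a_{j-1}$, and the first assertion follows from (2.3). Unrolling (2.3), with our convention for negative levels, gives
$$a_j=\max_{i\le j}\,2^{-\beta(j-i)}M_ia.\tag{A.1}$$

We claim that there is a fixed integer $n_0$ with the following property. If $T,T'\in\mathcal T_i$ touch, and $\hat T\in\mathcal T_{i-n_0}$ contains $T$, then $\mathcal N(T')\subset\mathcal N(\hat T)$.

This is trivial if $i<n_0$. Otherwise, let $\chi$ be the continuous piecewise linear function on $\mathcal T_{i-n_0}$ that equals one at the vertices of $\hat T$ and zero at all other vertices. It is supported in $\mathcal N(\hat T)$, equals one on $T$, and satisfies $|\nabla\chi|\le C2^{i-n_0}$. Every point of $\mathcal N(T')$ is joined to $T$ by a path in $\bar\Omega$ of length at most $C2^{-i}$. Hence $\chi\ge1-C2^{-n_0}$ on $\mathcal N(T')$. This is positive for large $n_0$, which proves the claim.

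Now let $T,T'\in\mathcal T_j$ touch. Their ancestors touch on every level, so the claim gives $M_ia|_{T'}\le M_{i-n_0}a|_T$ for all $i\le j$. By (A.1), $a_j|_{T'}\le2^{\beta n_0}a_j|_T$. $\square$

## Appendix B. Proof of Lemma 3.2

Let $\gamma=\beta p/2$, so that $\gamma>d/2$. For a nonnegative function $b$ that is piecewise constant on $\mathcal T_L$, put
$$\mathcal Mb=\max_{-1\le i\le L}2^{-\gamma(L-i)}M_ib.$$
By (A.1), $a_L^{p/2}=\mathcal M(a^{p/2})$. We first show that every scalar $g\in H^1(\Omega)$ satisfies
$$\|\mathcal Mb-b\|\le C\big(\|b-g\|+h\|\nabla g\|\big).\tag{B.1}$$

Let $O_iz$ be the function whose value on $T\in\mathcal T_i$ is the maximum minus the minimum of $z$ over $\mathcal N(T)$. The operator $O_i$ is subadditive, and $0\le M_ib-b\le O_ib$. Since $b\ge0$,
$$0\le\mathcal Mb-b\le\sum_{i=-1}^L2^{-\gamma(L-i)}\,O_ib.$$
If $z$ is piecewise constant on $\mathcal T_n$, with $n\ge i$, then $\max_{\mathcal N(T)}z^2\le C2^{nd}\int_{\mathcal N(T)}z^2$ for $T\in\mathcal T_i$. The patches have bounded overlap, so
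$$\|O_iz\|\le C\,2^{(n-i)d/2}\|z\|.$$

Let $g_n$ be the elementwise mean of $g$ on $\mathcal T_n$. Then $\|b-g_L\|\le\|b-g\|$. The Poincaré inequality on elements and on patches gives
$$\|g_n-g_{n-1}\|\le C2^{-n}\|\nabla g\|,\qquad\|O_ig_i\|\le C2^{-i}\|\nabla g\|.$$
Apply these bounds to the decomposition
$$b=(b-g_L)+\sum_{n=i+1}^L(g_n-g_{n-1})+g_i.$$
Since $d\ge2$, we have $2^{-n}\le2^{(L-n)d/2}h$ for $n\le L$. Therefore
$$\|O_ib\|\le C\,(L-i+1)\,2^{(L-i)d/2}\big(\|b-g\|+h\|\nabla g\|\big).$$
The series $\sum_{m\ge0}(m+1)2^{-(\gamma-d/2)m}$ converges, and (B.1) follows.

Next define $J:\mathbb R^d\to\mathbb R$ by $J(V(P))=(\xi+|P|)^{p/2}$. By (3.3) and (1.3),
$$|J(V(P))-J(V(P'))|^2\le C\varphi_{\xi+|P|}(|P-P'|)\le C|V(P)-V(P')|^2.\tag{B.2}$$
Thus $J$ is Lipschitz. For $G\in H^1(\Omega)^d$, apply (B.1) with $b=a^{p/2}=J(V(\nabla w))$ and $g=J\circ G$. This yields
$$\big\|a_L^{p/2}-a^{p/2}\big\|\le C\big(\|V(\nabla w)-G\|+h\|\nabla G\|\big).$$
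The triangle inequality and the infimum over $G$ complete the proof. $\square$

## Appendix C. Proof of Lemma 3.3 and of (1.6)

The Scott–Zhang operator is local, preserves zero boundary values and reproduces affine functions. For $T\in\mathcal T_i$, $i\ge0$, $e\in W_0^{1,p}(\Omega)$ and $P\in\mathbb R^d$, it satisfies [25]
$$\big|\nabla\Pi_ie|_T-P\big|\le C\operatorname{avg}_{\mathcal N(T)}|\nabla e-P|,\qquad\operatorname{avg}_T|e-\Pi_ie|\le Ch_i\operatorname{avg}_{\mathcal N(T)}|\nabla e|.\tag{C.1}$$
The first estimate also holds for $i=-1$, because $\int_\Omega\nabla e=0$.

By Lemma 3.1, the values of $a_i$ on the patch of an element of $\mathcal T_i$, or on the patch of its parent, are comparable to each other. Comparable shifts give comparable functions $\varphi_a$. On these sets we may therefore treat $a_i$ as a constant.

For $z\in S_i$, we have $|\nabla z|\le Ch_i^{-1}\max_x|z(x)|$ on $T$, where $x$ runs over the vertices of $T$. Together with (3.2), this gives $\Psi_i(z)\le C\Phi_i(z)$.

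By (C.1) with $P=0$, (3.2) and Jensen's inequality,
$$\int_T\varphi_{a_i}(|\nabla\Pi_ie|)\le C\int_{\mathcal N(T)}\varphi_{a_i}(|\nabla e|).$$
Summing over $T$ gives $\Psi_i(\Pi_ie)\le C\Psi_i(e)$.

Now let $z=(\Pi_i-\Pi_{i-1})e$. Let $x$ be a vertex of $T\in\mathcal T_i$, and let $\hat T$ be the parent of $T$. For $i\ge1$, an inverse estimate and (C.1) give
$$h_i^{-1}|z(x)|\le Ch_i^{-1}\operatorname{avg}_T|z|\le C\operatorname{avg}_{\mathcal N(\hat T)}|\nabla e|.$$
For $i=0$, the function $z=\Pi_0e$ vanishes on $\partial\Omega$, so $|z(x)|\le C\max_\Omega|\nabla z|\le C\operatorname{avg}_\Omega|\nabla e|$. This is the same bound, with $\hat T=\Omega$. Jensen's inequality and summation over the vertices give $\Phi_i(z)\le C\Psi_i(e)$. This proves Lemma 3.3.

For (1.6) we follow [13]. Apply $\varphi_{\xi+|P|}$ to the first estimate in (C.1), with $e=u$ and $T\in\mathcal T_j$. Jensen's inequality, (1.3) and the triangle inequality give
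$$\int_T|V(\nabla\Pi_ju)-V(\nabla u)|^2\le C\int_{\mathcal N(T)}|V(\nabla u)-V(P)|^2.$$
Given $g\in H^1(\Omega)^d$, choose $P$ so that $V(P)=\operatorname{avg}_{\mathcal N(T)}g$. By the Poincaré inequality, the right-hand sides sum to at most
$$C\big(\|V(\nabla u)-g\|^2+h_j^2\|\nabla g\|^2\big).$$
Since $F(u_j)\le F(\Pi_ju)$, estimate (1.6) follows from (1.4). $\square$

## Appendix D. Proof of Proposition 3.11

The proof exhibits a local mean value that must change before the error can decrease, and that each sweep changes very little.

*The load.* In the interior of each element of $\mathcal T_0$, place a ball of a common radius $3\varrho$. Let $u$ vanish outside these balls. Inside each ball let $u$ be radial, with radial derivative
$$-\exp\Big(-\frac1{(t-\varrho)(2\varrho-t)}\Big)$$
at distance $t\in(\varrho,2\varrho)$ from the center, and zero at all other distances. Every positive power of this exponential, extended by zero, is smooth. Hence $V(\nabla u)$ and $f=-\nabla\cdot(|\nabla u|^{p-2}\nabla u)$ are smooth and compactly supported, and $\omega(t)\le Ct$.

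Let $c_*=\frac12\max|\nabla u|$, and define
$$\Sigma=\{|\nabla u|\ge c_*\}\quad\text{if }p>2,\qquad\Sigma=\{\nabla u=0\}\quad\text{if }p<2.$$
The set $\Sigma$ meets each element of $\mathcal T_0$ in positive measure. Within one of the balls, choose a ball $B$ whose concentric double $2B$ lies in $\Sigma$, and a function $\chi\in C_c^\infty(\Omega)$ equal to one on $2B$, as follows.

- If $p>2$, take $2B$ in the annulus $\varrho<t<2\varrho$, and let $\nabla\chi$ have compact support in $2\varrho<t<3\varrho$.
- If $p<2$, take $2B$ in the region $t<\varrho$, and let $\nabla\chi$ have compact support in $\varrho<t<2\varrho$.

*The initial guess.* Put
$$\bar p=\max(p,2),\qquad\mathcal E(w)=F(w)-F(u),\qquad\ell(w)=\int_B(w-u).$$
If $\mathcal E(w)\le1$, then
$$|\ell(w)|\le C\|\nabla(w-u)\|_{L^p}\le C\,\mathcal E(w)^{1/\bar p}.\tag{D.1}$$
For $p>2$, the second inequality is immediate from (1.2). For $p<2$, it follows from (1.2) and Hölder's inequality, since $\|\nabla w\|_{L^p}$ is bounded.

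Let $\chi_h\in S_L$ be the nodal interpolant of $\chi$. For a large constant $A$, set
$$w^0=u_L+\varepsilon\chi_h,\qquad\varepsilon=A(Kh^2)^{1/\bar p}.$$
Take $h$ small, so that in particular $\varepsilon\le1$. On the support of $\nabla\chi_h$, the gradient $\nabla u$ vanishes if $p>2$ and is bounded away from zero if $p<2$. Hence (1.2), (3.2) and (1.6) give
$$\mathcal E(w^0)\le C\mathcal E(u_L)+C\int_\Omega\varphi_{|\nabla u|}(\varepsilon|\nabla\chi_h|)\le C\varepsilon^{\bar p}=:\mathcal E_0.$$
All later iterates satisfy the same bound.

We have $\ell(w^0)=\ell(u_L)+\varepsilon|B|$. By (1.6) and (D.1), both $u_L$ and any iterate that meets the target satisfy $|\ell|\le C(Kh^2)^{1/\bar p}$, with $C$ independent of $A$. Fix $A$ so large that reaching the target requires $\ell$ to change by at least $\varepsilon|B|/2$.

*One sweep.* Consider a sweep on level $i$ that lowers the energy by $\Delta$. For each of its corrections $z$, let $w_z$ be the preceding iterate, let $\Delta_z$ be the decrease in energy, and put $y_z=|\nabla w_z|+|\nabla z|$. Exact minimization gives $F'(w_z+z)z=0$. By (1.4) and (1.3),
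$$\Delta_z\simeq\|V(\nabla(w_z+z))-V(\nabla w_z)\|^2\simeq\int_\Omega y_z^{p-2}|\nabla z|^2.\tag{D.2}$$

To each $z$ with $\int_Bz\ne0$, assign an element $T_z\in\mathcal T_i$. If $i\ge1$, take an element in the support of $z$ that meets $B$. If $i=0$, take an element on which $|\nabla z|$ is largest. Each element is chosen at most $d+1$ times.

In both cases, $T_z'=T_z\cap\Sigma$ has measure at least $c|T_z|$. For $i\ge1$, this is seen by shrinking $T_z$ toward a point of $T_z\cap B$, by a fixed factor, so that it lies in $2B$. Since $\nabla z$ is constant on $T_z$, we obtain
$$\Big|\int_Bz\Big|\le Ch_i\int_{T_z'}|\nabla z|.\tag{D.3}$$

Define
$$m_z=\int_{T_z}\Big(|V(\nabla w_z)-V(\nabla u)|^2+|V(\nabla(w_z+z))-V(\nabla u)|^2\Big).$$
During the sweep, the iterate changes at most $d+1$ times on each element of $\mathcal T_i$. Compare it with the iterate at the start of the sweep, and use the triangle inequality and (D.2). This gives
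$$\sum_zm_z\le C(\mathcal E_0+\Delta)\le C\mathcal E_0.\tag{D.4}$$

Let $p>2$. At each point of $T_z'$, either $|\nabla w_z|\ge c_*/2$ or $|\nabla(w_z-u)|\ge c_*/2$. In the first case, $|\nabla z|\le Cy_z^{(p-2)/2}|\nabla z|$. In the second case,
$$|\nabla z|\le C\big(|\nabla(w_z-u)|^p+|\nabla(w_z+z-u)|^p\big).$$
By (1.3), $|P-P'|^p\le C|V(P)-V(P')|^2$. Hence (D.2), (D.4) and the Cauchy–Schwarz inequality give
$$\sum_z\int_{T_z'}|\nabla z|\le C\big(\Delta^{1/2}+\mathcal E_0\big).$$

Let $p<2$. Since $\nabla u=0$ on $T_z'$, we have $\int_{T_z'}y_z^p\le Cm_z$. The Cauchy–Schwarz and Hölder inequalities give
$$\sum_z\int_{T_z'}|\nabla z|\le C\Delta^{1/2}\Big(\sum_z\int_{T_z'}y_z^{2-p}\Big)^{1/2}\le C\Delta^{1/2}\,\mathcal E_0^{(2-p)/(2p)}.$$

*Summation.* Suppose that $k$ V-cycles reach the target. Over all their sweeps, the sums of $h_i$ and of $h_i^2$ are at most $Ck$, and the decreases $\Delta$ sum to at most $\mathcal E_0$. Summing (D.3) and applying the Cauchy–Schwarz inequality, we find
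$$\varepsilon\le C\big((k\varepsilon^p)^{1/2}+k\varepsilon^p\big)\quad\text{if }p>2,\qquad\varepsilon\le Ck^{1/2}\varepsilon^{2/p}\quad\text{if }p<2.$$
Thus $k\ge c\,\varepsilon^{2-p}$ in the first case and $k\ge c\,\varepsilon^{2-4/p}$ in the second. Substituting the value of $\varepsilon$ gives $k\ge c\,(Kh^2)^{-|p-2|/p}$ in both cases. $\square$
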